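\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\divv}{div}
\DeclareMathOperator{\osc}{osc}
\newcommand{\ub}{\overline{u}}
\newcommand{\ql}{\underline{q}}
\newcommand{\qu}{\overline{q}}
\newcommand{\Qd}{Q^\dag}
\newcommand{\Qad}{\mathcal{Q}_{ad}}
\newcommand{\PK}{P_{\mathcal{K}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
\bf MATRIX COEFFICIENT IDENTIFICATION WITH THE CONVEX ENERGY FUNCTIONAL:
INTERIOR $L^2$ AND GLOBAL $L^1$ RATES BEYOND THE SQUARE ROOT
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.5cm}

{\small {\bf Abstract:} Hinze and Quyen proved that the regularized convex
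energy functional recovers a diffusion matrix with $L^2$-error
$\mathcal O(\delta^{1/2})$, where $\delta$ is the noise level in $H^1$, if a
projected source condition holds. We keep their method and their source
condition, and assume that the state and the source element lie in
$H^2\cap W^{1,\infty}$. For the continuous problem, and for linear elements on
sufficiently fine non-obtuse meshes, we prove the rate $\delta^{2/3}$ locally in
$L^2$, wherever the largest eigenvalue of the sought matrix stays away from the
prescribed bounds. If the upper bound is inactive and this eigenvalue leaves the
lower bound linearly, the rate holds in $L^1$ on the whole domain. For smooth
states and presmoothed data both rates become $\delta^{1-\eps}$, even with noise
in $L^2$. If moreover the matrix is Lipschitz, a convex post-processing turns the
$L^1$-bound into a global $L^2$-rate better than $\delta^{1/2}$.}

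\section{Introduction}

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polyhedron
and let $f\in L^2(\Omega)$. We wish to recover the symmetric matrix $Q$ in
\begin{equation}\label{pde}
-\divv(Q\nabla u)=f \mbox{ in }\Omega,\qquad u=0\mbox{ on }\partial\Omega
\end{equation}
from one noisy interior observation of $u$. A single state does not determine
$Q$, so the target is the admissible matrix $\Qd$ of least $L^2$-norm that
produces the exact state.

For scalar coefficients, stability and error estimates can be found in
\cite{Bonito,HaoQuyen,JinZhou}. In the matrix case Deckelnick and Hinze
\cite{DH} analyzed output least squares and obtained an error of order
$\delta^{1/2}$, under smoothness assumptions and a projected source condition
(compare \cite{FH}). A neural network method is studied in \cite{Cen}. The work
closest to ours is that of Hinze and Quyen \cite{HQ}, who minimize a convex
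energy functional of Kohn--Vogelius type with a Tikhonov term. When the state
and the source element belong to $H^2(\Omega)$, their main result
\cite[Theorem 5.1 and Lemma 5.2]{HQ} gives
\begin{equation}\label{old}
\|Q_h-\Qd\|_{L^2(\Omega)}\le C\Big(\sqrt\rho+\frac{\delta+h}{\sqrt\rho}\Big).
\end{equation}
Here $Q_h$ is the discrete minimizer, $\rho$ the regularization parameter, $h$
the mesh size and $\delta$ the noise level in $H^1(\Omega)$. The best rate that
follows is again $\delta^{1/2}$. In the general theory of constrained
regularization, faster rates are derived from stronger source conditions and
from regularity of the admissible set \cite{Neubauer}.

Here we show that the projected source condition already yields more. We assume
in addition that the state and the source element are Lipschitz and that the
mesh is non-obtuse. Theorem \ref{main} then replaces the right-hand side of
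\eqref{old} by
\[
C\Big(\rho+\frac{\delta+h}{\sqrt\rho}+\sqrt h\Big)
\]
in two norms. One is the $L^2$-norm on compact subsets of any open set where the
largest eigenvalue of $\Qd$ stays away from both bounds. No hypothesis on the
active sets is needed for this. The other is the $L^1(\Omega)$-norm, provided
the upper bound is inactive and a linear growth condition holds at the lower
one. The order in $\rho$ is thus doubled, and $\delta^{1/2}$ becomes
$\delta^{2/3}$. In $L^1$ the term $\rho$ is sharp for every non-trivial $\Qd$.

The theorem also shows that noise of size $\rho$ in $H^2(\Omega)$ is not
amplified. For smooth states, presmoothing the data therefore gives the rate
$\delta^{1-\eps}$ in the same two norms, even if the noise is only small in
$L^2(\Omega)$. For Lipschitz $\Qd$, a convex post-processing converts the
$L^1$-bound into the $L^2(\Omega)$-rates $\delta^{2/3-\eps}$ for $d=2$ and
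$\delta^{5/8-\eps}$ for $d=3$. We do not improve the order $h^{1/2}$ in the mesh
size, nor the bound \eqref{old} for $Q_h$ itself in the global $L^2$-norm.

Our proof views the residual, divided by $\rho$, as the solution of a degenerate
monotone equation in which regularization acts as an $L^1$ source of size
$\rho$. To this equation we apply the truncation technique of Boccardo and
Gallou\"et \cite{BG}, in the level set form of \cite{Benilan}. Its use with
finite elements under an angle condition goes back to \cite{GH,Casado}. We treat
the degeneracy with a potential estimate of the kind used for weighted
Poincar\'e inequalities in \cite{DD}.

Sections \ref{setting} and \ref{discretization} recall the problem and the
method of \cite{HQ}. The rates are stated and proved in Section \ref{rates}. In
Section \ref{example} we verify our hypotheses for the first test problem of
\cite{HQ}.

\section{Problem setting and preliminaries}\label{setting}

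\subsection{Notations}

Symmetric matrices carry the product $A\cdot B=\mbox{trace}(AB)$, the associated
norm $|\cdot|$ and the order $\preceq$ of quadratic forms. For
$a,b\in\mathbb R^d$ let $a\otimes b:=\frac12(ab^T+ba^T)$, so that
$A\cdot(a\otimes b)=Aa\cdot b$. Given $0<\ql<\qu$, put
\[
\mathcal K:=\{A=A^T ~|~ \ql I\preceq A\preceq\qu I\},\qquad
\Qad:=\{Q\in L^\infty(\Omega)^{d\times d} ~|~ Q(x)\in\mathcal K\mbox{ a.e.}\}.
\]
The orthogonal projection $\PK$ clips the eigenvalues to $[\ql,\qu]$ and
satisfies
\begin{equation}\label{proj}
(A-\PK A)\cdot(P-\PK A)\le0\quad\mbox{for all }P\in\mathcal K.
\end{equation}
We write $\|\cdot\|_p$ for the $L^p(\Omega)$-norm of scalar, vector and matrix
fields, and $\osc_T:=\max_T-\min_T$.

\subsection{Direct and inverse problems}

For $Q\in\Qad$ let $\mathcal U(Q)\in H^1_0(\Omega)$ be the weak solution of
\eqref{pde}. We fix an exact state $\ub\in\mathcal U(\Qad)$. The set
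$\{Q\in\Qad ~|~ \mathcal U(Q)=\ub\}$ is convex and closed in $L^2$, and $\Qd$
denotes its element of least norm.

Let $0<\rho\le1$ and $0\le\delta_0\le1$, and fix a constant $C_1$. We admit data
of the form
\begin{equation}\label{data}
z=\ub+\zeta_0+\zeta_1,\qquad \zeta_0,\zeta_1\in H^1_0(\Omega),\qquad
\|\zeta_0\|_{H^1(\Omega)}\le\delta_0,\qquad
\|\zeta_1\|_{H^2(\Omega)}\le C_1\rho .
\end{equation}
The noise model of \cite{HQ} is the case $\zeta_1=0$, $\delta_0=\delta$.

\section{Discretization}\label{discretization}

Let $(\mathcal T_h)_{0<h<1}$ be shape-regular triangulations of $\Omega$, and
let $\mathcal V^1_h\subset H^1_0(\Omega)$ consist of the continuous piecewise
linear functions. A triangulation is \emph{non-obtuse} if the barycentric
coordinates $b_i$ of each simplex satisfy $\nabla b_i\cdot\nabla b_j\le0$ for
$i\ne j$. We denote by $I_h$ the nodal interpolation and by
$\Pi_h:H^1_0(\Omega)\to\mathcal V_h^1$ the Cl\'ement interpolation. The first is
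stable in $W^{1,\infty}$ and the second in $H^1$. On $H^2\cap H^1_0$ both have an
$H^1$-error of order $h$, and for $I_h$ this estimate holds element by element
\cite{BS}. The value $h=0$ stands for the continuous problem, with
$\mathcal V_0^1=H^1_0(\Omega)$ and $I_0=\Pi_0=\mbox{id}$.

Let $\mathcal U_h(Q)\in\mathcal V^1_h$ be the Galerkin solution of \eqref{pde}
and $z_h:=\Pi_hz$. The reconstruction $Q_h$ of \cite{HQ} solves
\begin{equation}\label{P}
\min_{Q\in\Qad}\mathcal J_h(Q)+\rho\|Q\|_2^2,\qquad
\mathcal J_h(Q):=\int_\Omega
Q\nabla(\mathcal U_h(Q)-z_h)\cdot\nabla(\mathcal U_h(Q)-z_h).
\end{equation}

\begin{lemma}[{\cite[Sections 2 and 3]{HQ}}]
Problem \eqref{P} is strictly convex and has a unique solution $Q_h$. With
$u_h:=\mathcal U_h(Q_h)$ one has, a.e.\ in $\Omega$,
\begin{equation}\label{opt}
Q_h=\PK(M_h),\qquad
M_h:=\frac1{2\rho}\big(\nabla u_h\otimes\nabla u_h-\nabla z_h\otimes\nabla z_h\big).
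\end{equation}
\end{lemma}

Formula \eqref{opt} is the pointwise form of the first order condition, since
$\mathcal J_h'(Q_h)F=-2\rho\int_\Omega M_h\cdot F$. It is stated in \cite{HQ}
for $h>0$, and the same computation applies to $h=0$.

Below, $c$ and $C$ are positive constants that may depend on the exact problem,
on $C_1$, on the shape regularity and on the subsets under consideration. They
never depend on $z$, $\delta_0$, $\rho$ or $h$.

\section{Convergence rates}\label{rates}

Throughout this section we assume the projected source condition of \cite{DH,HQ}
in the form
\begin{equation}\label{source}
\Qd=\PK(M),\qquad M:=\nabla\ub\otimes\nabla w,\qquad
\ub,w\in H^1_0(\Omega)\cap H^2(\Omega)\cap W^{1,\infty}(\Omega).
\end{equation}
The largest eigenvalue of $M$ is
\[
\lambda:=\tfrac12\big(\nabla\ub\cdot\nabla w+|\nabla\ub||\nabla w|\big),
\]
and the others are non-positive. Hence $\Qd=\ql I$ where $\lambda\le\ql$. Where
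$\ql<\lambda<\qu$ we have $\Qd=\ql I+(\lambda-\ql)\,p\otimes p$, with $p$ a unit
eigenvector for $\lambda$. If $\nabla\ub$ is continuous, the set
$\{\lambda<\ql\}$ contains a neighbourhood of each critical point of $\ub$, so
the lower bound cannot be assumed inactive.

For a ball $B$ let $\Gamma(x,B)$ be the convex hull of $\{x\}\cup B$.

\begin{definition}\label{growth}
The \emph{growth condition} holds if there is $c_0>0$ such that
$\{\lambda>\ql\}$ is, up to a null set, a finite union of measurable sets $G$
with the following property. There is a ball $B$ such that, for every $x\in G$,
\[
\Gamma(x,B)\subset\Omega\quad\mbox{and}\quad
\lambda(x')-\ql\ge c_0|x-x'|\ \mbox{ for a.e. }x'\in\Gamma(x,B).
\]
\end{definition}

\begin{theorem}\label{main}
Assume \eqref{data} and \eqref{source}, and let $h=0$ or let $\mathcal T_h$ be
non-obtuse. Put
\[
\mu:=\rho+\frac{\delta_0+h}{\sqrt\rho}+\sqrt h .
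\]
\begin{itemize}
\item[(i)] Let $D\Subset D'\subset\Omega$ be open sets with
$\ql<\operatorname{ess\,inf}_{D'}\lambda$ and
$\operatorname{ess\,sup}_{D'}\lambda<\qu$. Then
\[
\|Q_h-\Qd\|_{L^2(D)}\le C\mu .
\]
\item[(ii)] If $\|\lambda\|_\infty<\qu$ and the growth condition holds, then
\[
\|Q_h-\Qd\|_{L^1(\Omega)}\le C\mu .
\]
\item[(iii)] If $\zeta_1=0$ and $\Qd\not\equiv\ql I$, then
\[
\|Q_h-\Qd\|_{L^1(\Omega)}\ge c\rho-C(\delta_0+h)^2/\rho .
\]
\end{itemize}
\end{theorem}

Since $2\sqrt h\le\sqrt\rho+h/\sqrt\rho$, the quantity $\mu$ with
$\delta_0=\delta$ is never of larger order than the bound in \eqref{old}. In
the next statement, $\|\cdot\|_*$ is the $L^2(D)$-norm under the hypotheses of
(i), or the $L^1(\Omega)$-norm under those of (ii).

\begin{corollary}\label{cor}
Assume \eqref{source}, let $0<\delta\le1$ and $h\le\rho^2$, and let $h=0$ or let
$\mathcal T_h$ be non-obtuse.
\begin{itemize}
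\item[(a)] If $z\in H^1_0(\Omega)$, $\|z-\ub\|_{H^1(\Omega)}\le\delta$ and
$\rho=\delta^{2/3}$, then $\|Q_h-\Qd\|_*\le C\delta^{2/3}$. For this choice of
$\rho$ the order in $L^1(\Omega)$ is exact as $\delta\to0$, unless
$\Qd\equiv\ql I$.
\item[(b)] Let $\ub\in H^s(\Omega)$ with $s>2$, and let
$\|z^\delta-\ub\|_{H^j(\Omega)}\le\delta$ with $j\in\{0,1\}$. Let $z$ minimize
$\|z-z^\delta\|_{H^j(\Omega)}^2+\delta^2\|z\|^2_{H^s(\Omega)}$ over
$H^s(\Omega)\cap H^1_0(\Omega)$. Then, for $\rho=\delta^\kappa$,
\[
\|Q_h-\Qd\|_*\le C\delta^\kappa,\qquad\kappa:=\frac{s-2}{s-j}.
\]
\item[(c)] In the situation of (b), assume the hypotheses of Theorem
\ref{main}(ii) and let $\Qd$ be $L$-Lipschitz. Let $\widehat Q$ be an
$L^1$-nearest point to $Q_h$ among the $L$-Lipschitz elements of $\Qad$. Then
\[
\|\widehat Q-\Qd\|_{L^2(\Omega)}\le C\delta^{\kappa(d+2)/(2d+2)}.
\]
\end{itemize}
\end{corollary}

The exponent in (c) exceeds $1/2$ if $s>d+3$ for $j=1$, and if $s>2d+4$ for
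$j=0$. The growth condition follows from transversality, as we show first.

\begin{lemma}\label{transversal}
Let $\ub,w\in C^2(\overline\Omega)$ and let $\overline\Omega$ be divided into
finitely many convex polytopes. Suppose that $\ql$ is a regular value of the
restriction of $\lambda$ to the interior of each polytope and to the relative
interior of each of its faces of any dimension. At vertices this means
$\lambda\neq\ql$. Then the growth condition holds.
\end{lemma}

\begin{proof}
Note that $\lambda$ is $C^1$ where it is positive. Let $P$ be one of the closed
polytopes and $x_0\in P$ with $\lambda(x_0)\ge\ql$. By compactness it suffices
to find a ball $U$ around $x_0$ such that
$G=U\cap\operatorname{int}P\cap\{\lambda>\ql\}$ has the property in Definition
\ref{growth}. If $\lambda(x_0)>\ql$, take $U$ small and any ball
$B\subset U\cap\operatorname{int}P$.

If $\lambda(x_0)=\ql$, the hypothesis provides $x_1\in P$ with
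$\nabla\lambda(x_0)\cdot(x_1-x_0)>0$. We move $x_1$ slightly into
$\operatorname{int}P$, and then towards $x_0$, so that $\lambda$ has a positive
derivative along all of $[x_0,x_1]$. For small balls $U\ni x_0$ and $B\ni x_1$,
the derivative along every segment from $U\cap P$ to $B$ is then at least some
$c_0>0$. Integration along these segments gives the claim.
\end{proof}

For fixed $\ub,w\in C^\infty(\overline\Omega)$, almost every positive number is
such a regular value, by Sard's theorem.

\subsection{Auxiliary results}

We set $\eta:=\delta_0+h$ and
\begin{gather*}
E:=Q_h-\Qd,\qquad v:=\frac{u_h-z_h}{\rho}-I_hw\in\mathcal V_h^1,\qquad
g:=\nabla v,\\
y:=z_h+\rho I_hw,\qquad \psi:=\zeta_1+\rho w,\qquad r:=y-\ub-\psi .
\end{gather*}
Then $u_h=y+\rho v$ and $\|\psi\|_{H^2(\Omega)}\le C\rho$. From
$r=\Pi_h\zeta_0+(\Pi_h-\mbox{id})(\ub+\zeta_1)+\rho(I_hw-w)$ we get
$\|\nabla r\|_2\le C\eta$. Expanding \eqref{opt} gives
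\begin{equation}\label{MM}
M_h-M=\nabla y\otimes g+\tfrac\rho2\,g\otimes g+N,
\end{equation}
where
\[
N:=\nabla(r+\psi)\otimes\nabla I_hw+\nabla\ub\otimes\nabla(I_hw-w)
-\tfrac\rho2\nabla I_hw\otimes\nabla I_hw,\qquad \|N\|_2\le C(\eta+\rho).
\]
The consistency errors are collected in
\[
\beta:=|\nabla r|+|\nabla\psi|^2,\qquad R:=|N|^2+|\nabla\psi|^2+\beta^2/\rho .
\]
As $H^2(\Omega)\subset W^{1,4}(\Omega)$, we have
\begin{equation}\label{R}
\int_\Omega R\le C(\rho^2+\eta^2/\rho)\le C\mu^2 .
\end{equation}
The state equations for $u_h$ and $\ub$ show that the field
\[
S:=Q_h\nabla u_h-\Qd\nabla(\ub+\psi)=E\nabla y+\rho Q_hg+\Qd\nabla r
\]
satisfies
\begin{equation}\label{eq}
\int_\Omega S\cdot\nabla\varphi=-\int_\Omega\Qd\nabla\psi\cdot\nabla\varphi
\quad\mbox{for all }\varphi\in\mathcal V^1_h .
\end{equation}

Fix $q_1\in(\ql,\qu)$. Let $\omega:=\lambda-\ql$ where $\ql<\lambda\le q_1$, and
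$\omega:=0$ elsewhere. We measure the error by the density
\[
e:=|E|^2+\omega H,\qquad H:=\min(|g|,|g|^2).
\]
For every $\eps>0$,
\begin{equation}\label{young}
|\nabla\psi||g|\le\eps(H+\rho|g|^2)+C_\eps R .
\end{equation}
For $|g|\le1$ this is Young's inequality. For $|g|>1$ use
$|\nabla\psi|\le\eps+\beta/\eps$ first, and then apply Young's inequality to
$\beta|g|$.

\begin{lemma}\label{pointwise}
Almost everywhere in $\Omega$,
\begin{align}
S\cdot g&\ge c\,(e+\rho|g|^2)-CR,\label{coercive}\\
|S-\qu\rho g|&\le C(1+\beta).\label{asymptotic}
\end{align}
\end{lemma}

\begin{proof}
Let $e_0:=E\cdot(M_h-M)$. By \eqref{proj} we have $e_0\ge|E|^2$, and \eqref{MM}
yields
\[
S\cdot g=e_0-E\cdot N+\tfrac\rho2(Q_h+\Qd)g\cdot g+\Qd\nabla r\cdot g
\ge\tfrac12e_0+\tfrac12\ql\rho|g|^2-CR .
\]
So \eqref{coercive} follows once we prove
\begin{equation}\label{omegaH}
\omega H\le C(e_0+\rho|g|^2+R).
\end{equation}
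Consider a point with $\omega>0$ and $g\ne0$, and write $a:=\nabla\ub$. There
$\Qd=\ql I+\omega\,p\otimes p$ and $(M-\Qd)p=0$. Since $q_1<\qu$, there is a
constant $\tau_0\in(0,1]$ such that
\[
P:=\ql I+\omega\,(p+\xi)\otimes(p+\xi)\in\mathcal K\quad\mbox{for }|\xi|\le\tau_0 .
\]
Put $F:=P-\Qd=\omega(2p\otimes\xi+\xi\otimes\xi)$, so that
$|F|\le3\omega|\xi|$. By \eqref{proj}, $(M_h-Q_h)\cdot(F-E)\le0$ and
$(M-\Qd)\cdot E\le0$. Together these give
\begin{equation}\label{F}
F\cdot(M_h-M)\le e_0-(M-\Qd)\cdot F+E\cdot F-|E|^2\le e_0+C\omega|\xi|^2,
\end{equation}
because $(M-\Qd)\cdot F=\omega(M-\Qd)\xi\cdot\xi$ and
$E\cdot F-|E|^2\le|F|^2/4$.

By \eqref{MM}, $M_h-M=a\otimes g+Z$ with
$|Z|\le|N|+(|\nabla r|+|\nabla\psi|)|g|+\rho|g|^2$. Moreover
\[
F\cdot(a\otimes g)=\omega\big(\xi\cdot n+(\xi\cdot a)(\xi\cdot g)\big),\qquad
n:=(a\cdot p)g+(g\cdot p)a .
\]
From $(a\cdot p)(\nabla w\cdot p)=\lambda>\ql$ we obtain $|a\cdot p|\ge c$. The
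identity $n\cdot p=2(a\cdot p)(g\cdot p)$ then gives $|g\cdot p|\le C|n|$, and
the definition of $n$ gives $|g|\le C|n|$. We take
$\xi=\tau\min(1,|g|)\,n/|n|$ with $0<\tau\le\tau_0$ in \eqref{F} and find
\[
c\tau\omega H\le e_0+C\tau^2\omega H+3\tau\omega\min(1,|g|)|Z| .
\]
A small fixed $\tau$ allows us to absorb the second term on the right. By
\eqref{young} and $\min(1,|g|)^2\le H$, for any $\eps>0$,
\[
\min(1,|g|)|Z|\le\eps H+C_\eps(\rho|g|^2+R).
\]
Taking $\eps$ small proves \eqref{omegaH}.

For \eqref{asymptotic} let $A:=\qu I-Q_h$, so that $0\preceq A\preceq\qu I$.
With $P=\qu I$, \eqref{proj} gives $A\cdot M_h\le A\cdot Q_h\le C$. Therefore
\[
|A\nabla u_h|^2\le\qu\,A\nabla u_h\cdot\nabla u_h
\le\qu\,A\nabla z_h\cdot\nabla z_h+C\rho .
\]
It remains to note that $|\nabla z_h|+|\nabla y|+|\nabla\psi|\le C(1+\beta)$ and
$S-\qu\rho g=\qu\nabla y-A\nabla u_h-\Qd\nabla(\ub+\psi)$.
\end{proof}

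For $\varphi=v$ the right-hand side of \eqref{eq} is at most $C\rho\|g\|_2$.
Hence \eqref{coercive} and \eqref{R} give
\begin{equation}\label{global}
\int_\Omega e+\rho\|g\|_2^2\le C(\rho+\eta^2/\rho),
\end{equation}
which contains \eqref{old}. The next lemma shows that the term $\rho$ is spread
over the level sets of $v$.

\begin{lemma}\label{slab}
Let $h=0$ or let $\mathcal T_h$ be non-obtuse. For all $m\in\mathbb R$ and $k>0$,
\[
\int_{\{|v-m|\le k\}}e\le C(\rho k+\mu^2).
\]
\end{lemma}

\begin{proof}
The left-hand side increases with $k$, and $h\le\mu^2$. We may thus assume
$k\ge C_0h/\rho$, with a large constant $C_0$ to be chosen. Let
\[
\theta(t):=\exp(-|t-m|/k),\qquad\Theta(t):=\int_0^t\theta,\qquad
\varphi:=I_h\Theta(v)\in\mathcal V_h^1 .
\]
Then $\|\varphi\|_\infty\le2k$. Since $\PK$ is Lipschitz, \eqref{source} implies
$\Qd\in H^1\cap L^\infty$. Consequently
$\|\divv(\Qd\nabla\psi)\|_{3/2}\le C\rho$, and integration by parts in
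\eqref{eq} gives
\begin{equation}\label{rhs}
\int_\Omega S\cdot\nabla\varphi\le C\rho k .
\end{equation}
We claim that
\begin{equation}\label{claim}
\int_\Omega S\cdot\nabla\varphi\ge c\int_\Omega\theta(v)e-C\int_\Omega R .
\end{equation}
As $\theta(v)\ge1/3$ on $\{|v-m|\le k\}$, the lemma follows from \eqref{rhs},
\eqref{claim} and \eqref{R}. For $h=0$ we have $\nabla\varphi=\theta(v)g$, and
\eqref{claim} follows from \eqref{coercive}. For $h>0$ we prove it on each
simplex $T$, of diameter $h_T$. Let $\eps\in(0,1]$ be a small constant.

\emph{Case 1: $\osc_Tv\le\eps k$.} Fix $x\in T$. For $t\in v(T)$ we have
$|\theta(t)-\theta(v(x))|\le2\theta(v(x))\osc_Tv/k$. So the nodal values of the
affine function $\varphi-\theta(v(x))v$ differ by at most
$2\theta(v(x))(\osc_Tv)^2/k$. Shape regularity and $\osc_Tv\le h_T|g|$ give
\[
|\nabla\varphi-\theta(v)g|\le C\theta(v)|g|\min(\eps,h|g|/k)\quad\mbox{on }T .
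\]
By \eqref{asymptotic}, $|S|\le C(1+\beta+\rho|g|)$. Thus
\[
|S||\nabla\varphi-\theta(v)g|
\le C\theta(v)\Big(\frac hk|g|^2+\eps\beta|g|+\eps\rho|g|^2\Big)
\le C\theta(v)\big((C_0^{-1}+\eps)\rho|g|^2+R\big).
\]
We now fix $\eps$ small. For all large $C_0$, \eqref{coercive} then yields
$S\cdot\nabla\varphi\ge c\theta(v)e-CR$ on $T$.

\emph{Case 2: $\osc_Tv>\eps k$.} Let $\theta_T:=\max_T\theta(v)\le1$. Affine
functions $\phi,\phi'$ with nodal values $\phi_i,\phi'_i$ satisfy
\[
\nabla\phi\cdot\nabla\phi'
=\sum_{i<j}(-\nabla b_i\cdot\nabla b_j)(\phi_i-\phi_j)(\phi'_i-\phi'_j),
\]
and the weights are non-negative. Since $0\le\Theta'\le\theta_T$ on $v(T)$, it
follows that $g\cdot\nabla\varphi\ge|\nabla\varphi|^2/\theta_T$. The interval
$v(T)$ contains an interval of length $\eps k$ on which $\theta\ge\theta_T/3$.
Hence
\[
|\nabla\varphi|\ge\frac{\osc_T\varphi}{h}\ge\frac{\eps k\theta_T}{3h}
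\ge\frac{\eps C_0\theta_T}{3\rho},
\qquad\mbox{and so}\qquad
\rho\,g\cdot\nabla\varphi\ge\frac\rho2|\nabla\varphi|^2
+\frac{\eps C_0}{6}|\nabla\varphi| .
\]
For large $C_0$, \eqref{asymptotic} and Young's inequality therefore give
\[
S\cdot\nabla\varphi\ge\qu\rho\,g\cdot\nabla\varphi-C(1+\beta)|\nabla\varphi|
\ge|\nabla\varphi|-CR .
\]
Also $|g|\ge\eps k/h\ge\eps C_0\ge1$, so that $e\le C|g|$ on $T$. The level sets
of $v$ in $T$ are flat and have measure at most $Ch_T^{d-1}$. By the coarea
formula,
\[
\int_T\theta(v)e\le C\int_T\theta(v)|g|\le Ch_T^{d-1}\osc_T\varphi
\le C\int_T|\nabla\varphi| .
\]
This proves \eqref{claim} on $T$ in the second case as well.
\end{proof}

{\bf Remark.} The angle condition is used only in Case 2. With the computable
number $\Lambda:=1+\|\nabla(u_h-z_h)\|_\infty$ we have $|g|\le C\Lambda/\rho$,
so this case does not occur for $k\ge C_0\Lambda h/\rho$ and large $C_0$.
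Theorem \ref{main} therefore holds on all shape-regular meshes if $\sqrt h$ is
replaced by $\sqrt{\Lambda h}$ in $\mu$.

\begin{lemma}\label{L1}
Let $\eta\le\rho$ and $\mu\le1$, and let $h$ be as in Lemma \ref{slab}. Let
$G\subset\Omega$ be measurable and $B$ a ball such that, for all $x\in G$, we
have $\Gamma(x,B)\subset\Omega$ and $\omega(x')\ge c_0|x-x'|$ for a.e.\
$x'\in\Gamma(x,B)$. Then
\[
\int_G\sqrt e\le C\mu .
\]
\end{lemma}

\begin{proof}
Let $m$ be a median of $v$ on $G$. Lemma \ref{slab} and \eqref{global} give
\begin{equation}\label{two}
\int_{\{|v-m|\le k\}}e\le C\mu k\quad\mbox{for }k\ge\mu,\qquad
\int_\Omega e\le C\mu .
\end{equation}
We first show that
\begin{equation}\label{distribution}
|G\cap\{|v-m|\ge k\}|\le C\big((\mu/k)^{5/4}+\mu\big)\quad\mbox{for }k\ge\mu .
\end{equation}
Let $\phi:=\max(-k,\min(k,v-m))$, with mean $\phi_B$ over $B$. Integrating along
the segments from $x$ to $B$ and using polar coordinates, first for smooth
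functions and then by density, we obtain
\[
|\phi(x)-\phi_B|\le C\int_{\Gamma(x,B)}\frac{|\nabla\phi(x')|}{|x-x'|^{d-1}}\,dx'
=V_1(x)+V_2(x)\quad\mbox{for a.e. }x\in G .
\]
Here $V_1$ and $V_2$ are the contributions of
$\gamma_1:=|\nabla\phi|1_{\{|g|\le1\}}$ and
$\gamma_2:=|\nabla\phi|1_{\{|g|>1\}}$. By \eqref{two},
$\int_\Omega\omega(\gamma_1^2+\gamma_2)\le C\mu k$.

The hypothesis on $\omega$ gives
$V_1(x)\le C\int_\Omega(\sqrt\omega\gamma_1)(x')|x-x'|^{1/2-d}dx'$. For $d\le3$
the kernel $|x|^{1/2-d}$ is locally in $L^{10/9}$, so Young's convolution
inequality yields
\[
\|V_1\|_{L^{5/2}(G)}\le C(\mu k)^{1/2}.
\]
The same hypothesis and Fubini's theorem yield
\[
\int_GV_2\le C\int_\Omega\gamma_2(x')
\int_{\{c_0|x-x'|\le\omega(x')\}}|x-x'|^{1-d}\,dx\,dx'
\le C\int_\Omega\omega\gamma_2\le C\mu k .
\]
By Chebyshev's inequality, the measure of $X:=G\cap\{|\phi-\phi_B|\ge k/2\}$ is
bounded by the right-hand side of \eqref{distribution}. If $\phi_B\le k/2$, then
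$X$ contains $G\cap\{v\ge m+k\}$. Otherwise $X$ contains $G\cap\{v\le m\}$, which
is at least half of $G$. In both cases $|G\cap\{v\ge m+k\}|\le|X|$. The set
$G\cap\{v\le m-k\}$ is treated symmetrically, and \eqref{distribution} follows.

Now put $k_i:=2^i\mu$ and choose $J\ge0$ with $1/2<k_J\le1$. Divide $G$ into
$G\cap\{|v-m|<\mu\}$, the sets $G_i:=G\cap\{k_i\le|v-m|<k_{i+1}\}$ for
$0\le i<J$, and $G_J:=G\cap\{|v-m|\ge k_J\}$. By \eqref{two}, the integral of $e$
is at most $C\mu^2$ over the first set and at most $C\mu k_i$ over each $G_i$.
The Cauchy--Schwarz inequality and \eqref{distribution} give
\[
\int_G\sqrt e\le C\mu+C\sum_{i=0}^J(\mu k_i)^{1/2}\big(2^{-5i/8}+\mu^{1/2}\big)
=C\mu+C\mu\sum_{i=0}^J\big(2^{-i/8}+k_i^{1/2}\big)\le C\mu .\qedhere
\]
\end{proof}

\subsection{Proofs of the rates}

\begin{proof}[Proof of Theorem \ref{main}]
If $\mu>1$, then (i) and (ii) hold because $E$ is bounded. If $\eta>\rho$, they
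follow from \eqref{global}. For these two parts we may therefore assume
$\mu\le1$ and $\eta\le\rho$. Then \eqref{global} gives
\begin{equation}\label{bounded}
\int_\Omega e\le C\mu,\qquad\|v\|_{H^1(\Omega)}\le C .
\end{equation}

(i) Take $q_1=\operatorname{ess\,sup}_{D'}\lambda$, so that $\omega\ge c$ on
$D'$. By a covering argument it suffices to estimate $E$ on a ball $B_\sigma$,
$\sigma\le1$, whose concentric double $B_{2\sigma}$ is compactly contained in
$D'$. Lemma \ref{L1} with $G=B=B_{2\sigma}$ and \eqref{bounded} give
\begin{equation}\label{g1}
\|g\|_{L^1(B_{2\sigma})}\le C\int_{B_{2\sigma}}(\sqrt e+e)\le C\mu .
\end{equation}
We upgrade this by a Caccioppoli inequality for $\Phi(t):=\int_{B_t}e$.

Let $\sigma\le t<t'\le2\sigma$ and $\ell:=t'-t$. Choose
$\chi\in C_c^\infty(B_{t'})$ with $0\le\chi\le1$, $\chi=1$ on $B_t$ and
$|\nabla^i\chi|\le C\ell^{-i}$ for $i=1,2$. Let $\tilde v$ be the mean of $v$
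over $B_{t'}$ and $\phi:=\chi^2(v-\tilde v)$. For $h>0$ the function $v$ is affine
on each simplex, so \eqref{bounded} implies
$\|\nabla(\phi-I_h\phi)\|_2\le Ch\ell^{-2}$. For $h=0$ this is trivial. Put
\[
\Sigma:=S+\Qd\nabla\psi=E\nabla\ub+Q_h(\nabla r+\nabla\psi+\rho g),
\qquad\mbox{so that}\qquad\|\Sigma-E\nabla\ub\|_2\le C\rho .
\]
By \eqref{eq},
\[
\int_\Omega\Sigma\cdot\nabla\phi=\int_\Omega\Sigma\cdot\nabla(\phi-I_h\phi)
\le Ch\ell^{-2}\le C\mu^2\ell^{-2}.
\]
On $D'$, \eqref{coercive} and \eqref{young} give $\Sigma\cdot g\ge ce-CR$. Hence
\[
c\int_\Omega\chi^2e\le C\mu^2\ell^{-2}
+C\ell^{-1}\big(\|\chi E\|_2+\rho\big)\|v-\tilde v\|_{L^2(B_{t'})} .
\]
We absorb $\|\chi E\|_2$ by Young's inequality and apply the Sobolev--Poincar\'e
inequality for $d\le3$. This gives
\begin{equation}\label{cacc}
\Phi(t)\le C\ell^{-2}\big(\mu^2+\|g\|^2_{L^{6/5}(B_{t'})}\big).
\end{equation}
Split $g1_{B_{t'}}=g_1+g_2$ according to $|g|\le1$ or $|g|>1$. By \eqref{g1},
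\eqref{bounded} and the definition of $e$,
\[
\|g_1\|_1\le C\mu,\quad\|g_1\|_2^2\le C\Phi(t'),\quad
\|g_2\|_1\le C\min(\mu,\Phi(t')),\quad\|g_2\|_2\le C .
\]
The inequality $\|\cdot\|_{6/5}^2\le\|\cdot\|_1^{4/3}\|\cdot\|_2^{2/3}$ now shows
that
\[
\|g\|^2_{L^{6/5}(B_{t'})}
\le C\big(\mu^{4/3}\Phi(t')^{1/3}+\mu^{2/3}\Phi(t')^{2/3}\big).
\]
Inserting this in \eqref{cacc} and using Young's inequality, we arrive at
\[
\Phi(t)\le2^{-7}\Phi(t')+C(t'-t)^{-6}\mu^2 .
\]
We iterate along $t_i=(2-2^{-i})\sigma$. Since $\Phi$ is bounded, this yields
$\Phi(\sigma)\le C\mu^2\sum_{i\ge0}2^{-7i}2^{6i}\le C\mu^2$, which proves (i).

(ii) Take $q_1\ge\|\lambda\|_\infty$. Lemma \ref{L1} applies to each of the
finitely many sets in Definition \ref{growth}, so
\[
\int_{\{\lambda>\ql\}}|E|\le C\mu .
\]
By C\'ea's lemma and \eqref{data},
$\mathcal J_h(\Qd)\le C(\eta+\|\zeta_1\|_{H^1(\Omega)})^2$. The minimality of
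$Q_h$ thus gives
\begin{equation}\label{minimal}
\mathcal J_h(Q_h)+\rho\int_\Omega\big(|Q_h|^2-|\Qd|^2\big)
\le C\big(\eta+\|\zeta_1\|_{H^1(\Omega)}\big)^2,
\end{equation}
and here the right-hand side is at most $C\rho^2$. The integrand is at least
$-C|E|$ everywhere. Where $\lambda\le\ql$ we have $\Qd=\ql I$ and $E\succeq0$, so
it is at least $2\ql\,\mbox{trace}\,E\ge2\ql|E|$. Consequently
\[
2\ql\int_{\{\lambda\le\ql\}}|E|\le C\rho+C\int_{\{\lambda>\ql\}}|E|\le C\mu .
\]

(iii) Let $W:=\|\nabla(u_h-z_h)\|_2/\rho$. Inequality \eqref{minimal} holds
without any restriction on $\eta$ or $\mu$. For $\zeta_1=0$ it gives
\[
W^2\le C\|E\|_1/\rho+C\eta^2/\rho^2 .
\]
On the other hand, $\PK(0)=\ql I$ and
$M_h=\frac1{2\rho}\nabla(u_h+z_h)\otimes\nabla(u_h-z_h)$, where $u_h$ and $z_h$
are bounded in $H^1(\Omega)$. Hence $\|Q_h-\ql I\|_1\le\|M_h\|_1\le CW$. As
$\|E\|_1\le C$ and $\rho\le1$, we conclude that
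\[
0<\|\Qd-\ql I\|_1^2\le2\|E\|_1^2+CW^2\le C\|E\|_1/\rho+C\eta^2/\rho^2 .
\]
This is the assertion.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) Apply Theorem \ref{main} with $\zeta_1=0$ and $\delta_0=\delta=\rho^{3/2}$.
Then $\mu\le4\rho$ and $\eta^2/\rho\le4\rho^2$.

(b) Comparing the minimizer $z$ with $\ub$ gives
$\|z-\ub\|_{H^j(\Omega)}\le C\delta$ and $\|z-\ub\|_{H^s(\Omega)}\le C$. By
interpolation, $\|z-\ub\|_{H^2(\Omega)}\le C\delta^\kappa=C\rho$. So \eqref{data}
holds with $\zeta_1=z-\ub$ and $\delta_0=0$, and $\mu\le3\rho$.

(c) A nearest point exists by the Arzel\`a--Ascoli theorem. Since $\Qd$ is a
competitor, $F:=\widehat Q-\Qd$ satisfies $\|F\|_1\le2\|E\|_1\le C\delta^\kappa$.
The field $F$ is $2L$-Lipschitz and $\Omega$ is a Lipschitz domain, so
$|F|\ge\|F\|_\infty/2$ on a set of measure at least $c\|F\|_\infty^d$. Thus
$\|F\|_\infty^{d+1}\le C\|F\|_1$, and
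$\|F\|_2^2\le\|F\|_\infty\|F\|_1\le C\|F\|_1^{(d+2)/(d+1)}$.
\end{proof}

\section{Example}\label{example}

The first test problem in \cite[Section 7]{HQ} has $\Omega=(-1,1)^2$,
$\ql=0.05$, $\qu=10$ and
\[
\ub=w=(1-x_1^2)(1-x_2^2),\qquad\Qd=\PK(\nabla\ub\otimes\nabla\ub),\qquad
f=-\divv(\Qd\nabla\ub).
\]
Its meshes consist of right triangles and are therefore non-obtuse. The matrix
$\Qd$ is Lipschitz. It is the minimum norm solution, because \eqref{proj} gives
$\int_\Omega\Qd\cdot(Q-\Qd)\ge\int_\Omega M\cdot(Q-\Qd)=0$ for every $Q\in\Qad$
with state $\ub$. With $X=x_1^2$ and $Y=x_2^2$,
\[
\lambda=4\big(X(1-Y)^2+Y(1-X)^2\big)\le4<\qu .
\]
The critical points of $\lambda$ solve
\[
x_1\big((1-Y)^2-2Y(1-X)\big)=0,\qquad x_2\big((1-X)^2-2X(1-Y)\big)=0 .
\]
The only solution on the axes is the origin, where $\lambda=0$. Off the axes,
subtracting the brackets gives $(X-Y)(4-X-Y)=0$. In $\Omega$ this forces
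$X=Y=1/3$, where $\lambda=32/27$. Along each edge, $\lambda=4(1-t^2)^2$ with
$|t|<1$, and the only critical value is $4$. At the corners $\lambda=0$.

Hence Lemma \ref{transversal} applies, and Corollary \ref{cor} holds with every
$s>2$. For this problem \eqref{old} gives the rate $\delta^{1/2}$. With
$\rho=\delta^{2/3}$ and $h\le\rho^2$, the same method has an error of exact order
$\delta^{2/3}$ in $L^1(\Omega)$, and of at most this order in $L^2$ on compact
subsets of $\{x\in\Omega ~|~ |\nabla\ub(x)|^2>0.05\}$. With presmoothed data both
errors are $\mathcal O(\delta^{1-\eps})$, and the post-processed matrix satisfies
$\|\widehat Q-\Qd\|_{L^2(\Omega)}=\mathcal O(\delta^{2/3-\eps})$, for any
prescribed $\eps>0$.

\end{document}
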